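# Distributed Range-Only Tracking over Fading Channels: When the Extended Kalman Filter Converges Globally and the Unscented Filter Diverges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the nonlinear filters with which a sensor network tracks a target from ranges under independent Rayleigh fading, channel estimation error and link failures. The motion model is linear, is observable from position, and has eigenvalues of modulus one. The graph is strongly connected, ranges are bounded, and each exchange of estimates succeeds with probability strictly between zero and one. Suppose that the target stays uniformly inside the convex hull of the sensors and away from them. We prove that the distributed extended Kalman filter, with capped noise compensation, then converges exponentially from every initial estimate to a mean square error of the order of the noise variance. No covariance bound or local observability is assumed. Without fading, the conclusion can fail. The result extends to the unscented filter if it reverts to the Jacobian above any finite covariance threshold. Without a threshold, the sum of its error and covariance norms tends to infinity almost surely. This divergence is proved for the constant-velocity model, with Gaussian process noise or fixed sensors, under a spectral condition that holds, for example, when only estimates are exchanged and the sigma weights are nonnegative.

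**Index Terms:** distributed state estimation, extended Kalman filtering, unscented Kalman filtering, channel fading, range-only tracking, global stability.

## I. Introduction

Ranges are the basic data of acoustic and radio positioning. A wireless sensor network commonly turns them into a track by running an extended Kalman filter (EKF) or an unscented Kalman filter (UKF) at each node and averaging the results among neighbors.

Fading complicates this task, particularly under water. Packets are lost, measurements arrive with random gains, and the gains are known only approximately. A long fade can leave a filter far from the target with a large covariance. A useful stability theorem must therefore apply from every state.

Linear models are well studied. Faded measurements are treated in [2], diffusion filtering in [3], and distributed estimation with imperfect channel knowledge in [4]. For nonlinear measurements, the EKF theorems of [5], [6] require small initial errors and small noise. The UKF analyses of [7], [8] absorb the nonlinearity into unknown matrices and assume that these stay bounded. The results of [9] can be verified in advance, but require linear measurements and a contractive error process.

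For ranges, global convergence has been obtained by changing the estimator, through state augmentation [10], an auxiliary observer [11], convexification [12] or convex projections [13]. The original least-squares criterion admits a local theory [14]. On the negative side, [15] analyzes the accuracy of Kalman approximations for nonlinear measurements, and [16] proves divergence for an ensemble filter.

Tang *et al.* [1] proposed a distributed UKF, called DUKF-Fc, for Rayleigh fading with channel estimation error, and applied it to range-only tracking. Their proof follows [7] and assumes fading coefficients bounded away from zero. It leaves open whether the nonlinear recursion itself is stable. We study this question for a family of filters that use the unscented transform only while the position covariance is below a threshold $\bar P$. Under Assumptions 1–2 below, the results are as follows.

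1. If $\bar P$ is finite, the noise compensation is capped, and the sensors are uniformly non-coplanar, then all moments of the error and covariance are bounded, from every initialization (Theorem 1).
2. If the sensors also surround the target at a distance, the mean square error is at most $M\sigma^2+M_0\beta^k$, where $\sigma$ is the noise level and $\beta<1$ (Theorem 2). This covers the distributed and the centralized EKF. We know of no earlier global convergence theorem for either with range measurements.
3. If $\bar P=\infty$, the filter diverges almost surely at every positive noise level (Theorem 3). This is proved for the constant-velocity model under condition (23), with Gaussian process noise or fixed sensors. In the Gaussian case the mean square error grows at least linearly.

The channel impairments drive the positive results. Link failures prevent the nodes from keeping a degenerate linearization geometry, and fading lets the filter leave false tracks. Several ingredients are classical: the normalized error as a Lyapunov function [5], its convexity under diffusion [1], determinant potentials [17], and exponential drift bounds [18]. Lemma 6 is related to the convex projections of [13], and the proof of Theorem 2 follows the pattern of Harris-type theorems [19].

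Section II describes the model and Section III the filters. Section IV contains the theorems and proofs. Section V gives examples, and Section VI concludes.

The following notation is used.

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$, $\lVert A\rVert$ | Euclidean norm, spectral norm |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $\otimes$, $\mathbf 1$, $1\{\cdot\}$ | Kronecker product, all-ones vector, indicator |
| $\mathbb E_k$, $\mathbb P_k$ | Expectation and probability given $\mathcal F_k$ |
| $c$, $M$, $\beta$ | Positive constants, with $\beta<1$, that may change from line to line |
| $M_0$ | A constant that may also depend on the initialization |

## II. Problem Formulation

### A. Communication Graph

The nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, form a strongly connected directed graph. We write $j\to i$ for a link from $j$ to $i\ne j$.

### B. System Dynamics

The target state is $x_k\in\mathbb R^n$. Its position is $p_k=\Pi x_k\in\mathbb R^d$, where $\Pi=[I_d\ \ 0]$. Node $i$ knows its own position $s^i_k$ and measures a range:
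$$x_{k+1}=Fx_k+\sigma w_k,\qquad y^i_k=r^i_k+\sigma v^i_k,\qquad r^i_k=|p_k-s^i_k|.\tag1$$
The parameter $\sigma\in[0,1]$ scales all errors. Their variances at $\sigma=1$ need not be small.

### C. Effects of Channel Fading

*1) Transmission failure.* At each step, a link $j\to i$ carries one packet with measurement data and one with an estimate. Their arrival indicators are $\gamma^{ji}_k$ and $\gamma^{ji}_{k+}$, with means $q^{ji}$ and $q^{ji}_+$. We set $\gamma^{ii}_k=1$. For $j\ne i$, both indicators vanish when there is no link.

*2) Measurement fluctuation.* Node $i$ obtains
$$z^i_k=\vartheta^i_ky^i_k+\sigma\tilde v^i_k,\qquad \hat\vartheta^i_k=(1+\sigma\varepsilon^i_k)\vartheta^i_k.\tag2$$
Here $\vartheta^i_k$ is Rayleigh distributed, $v^i_k$ and $\tilde v^i_k$ are centered Gaussian, and $|\varepsilon^i_k|\le\Delta<1$.

## III. Distributed Filters under Channel Fading

We call $\vartheta,\varepsilon,v,\tilde v,\gamma,\gamma_+$ the channel variables. The initial state $x_0$ is deterministic. Let $\mathcal F_k$ be generated by the sensor positions up to time $k$, and by the process noise and channel variables before time $k$.

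**Assumption 1.** The channel variables are mutually independent, their laws do not depend on $k$, and they are independent of the process noise and sensor trajectories. On every link, $0\le q^{ji}\le1$ and $0<q^{ji}_+<1$.

**Assumption 2.** All eigenvalues of $F$ have modulus one, and $(F,\Pi)$ is observable. There are constants $\rho$ and $M_w$ with $r^i_k\le\rho$ and $\mathbb E_ke^{|w_k|}\le M_w$.

Assumption 2 includes the constant-velocity, constant-acceleration and constant-turn models. It allows fixed sensors with a confined target, and sensors that accompany a target driven by Gaussian noise. A range bound is natural because the channel estimation error contributes noise proportional to the range.

Node $i$ holds a prediction $\hat x^i_k$ with nominal covariance $\sigma^2P^i_k$. Dropping indices, put
$$m=\Pi\hat x-s,\qquad \hat r=|m|,\qquad u_0=m/\hat r,$$
with $u_0=0$ if $m=0$. The node approximates its range function by an affine function with value $\hat h$ at $\hat x$, gradient $\Pi^\top u$, and residual variance $\sigma^2\Omega$.

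The *tangent rule* takes $\hat h=\hat r$, $u=u_0$ and $\Omega=0$.

The *unscented rule* takes the weighted linear regression over sigma points [20], [21]. Fix $\lambda=n+\kappa>d$, and let $L$ be the lower Cholesky factor of $\lambda\sigma^2P$. The point $\hat x$ has weight $\kappa/\lambda$. Each point obtained by adding or subtracting a column of $L$ has weight $1/(2\lambda)$. Only the first $d$ columns move the position. Their position parts $\ell_1,\dots,\ell_d$ are the columns of the leading block $L_p$ of $L$. Set
$$h_j=\tfrac12\big(|m+\ell_j|+|m-\ell_j|\big),\qquad \delta_j=h_j-\hat r.$$
Since $|m+\ell_j|-|m-\ell_j|=2m\cdot\ell_j/h_j$, the regression gives
$$\hat h=\hat r+\frac1\lambda\sum_{j=1}^d\delta_j,\qquad u\cdot\ell_j=\frac{m\cdot\ell_j}{h_j},\qquad \sigma^2\Omega=\frac1\lambda\sum_{j=1}^d\delta_j^2-\Big(\frac1\lambda\sum_{j=1}^d\delta_j\Big)^2.\tag3$$
Note that $\max\{\hat r,|\ell_j|\}\le h_j\le\hat r+|\ell_j|$ and $\Omega\ge0$.

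With either rule, the node forms
$$\mathcal H=\hat\vartheta u^\top\Pi,\qquad \mathcal R=\hat\vartheta^2\Omega+\hat R,\qquad \zeta=z-\hat\vartheta\hat h+\mathcal H\hat x,\tag4$$
where $\hat R=R_0+R_1\min\{\hat r,\bar r\}^2$. The constants $R_0>0$ and $R_1\ge0$ may depend on the node. The term with $R_1$ compensates for channel estimation error, and $\bar r$ caps it.

The local estimate is given by
$$\begin{aligned}(P^i_{k,l})^{-1}&=(P^i_k)^{-1}+\sum_j\gamma^{ji}_k\,\mathcal H^{j\top}_k\mathcal H^j_k/\mathcal R^j_k,\\ \hat x^i_{k,l}&=\hat x^i_k+P^i_{k,l}\sum_j\gamma^{ji}_k\,\mathcal H^{j\top}_k(\zeta^j_k-\mathcal H^j_k\hat x^i_k)/\mathcal R^j_k.\end{aligned}\tag5$$
Diffusion and prediction follow, with a fixed $Q\succ0$:
$$\hat x^i_{k|k}=\sum_jC^{(i,j)}_k\hat x^j_{k,l},\qquad P^i_{k|k}=\sum_jC^{(i,j)}_kP^j_{k,l},\tag6$$
$$\hat x^i_{k+1}=F\hat x^i_{k|k},\qquad P^i_{k+1}=FP^i_{k|k}F^\top+Q.\tag7$$
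The matrix $C_k$ is row-stochastic, with $C^{(i,j)}_k=c_{ij}\gamma^{ji}_{k+}$ for $j\ne i$. For some $\underline c>0$, we require $c_{ij}\ge\underline c$ on links and $\sum_{j\to i}c_{ij}\le1-\underline c$. Metropolis weights satisfy this.

> **Algorithm 1.** Choose $\bar P,\bar r\in[0,\infty]$, and any $\hat x^i_0$ and $P^i_0\succeq Q$. At each time $k$, every node performs three steps.
>
> **Step 1: Linearization.** Use the unscented rule if $\sigma>0$ and $\|\Pi P^i_k\Pi^\top\|\le\bar P$. Otherwise use the tangent rule.
>
> **Step 2: Local estimation.** Send the data (4) and apply (5).
>
> **Step 3: Global estimation.** Send the local estimate and covariance, and apply (6)–(7).

The choice $\bar P=0$ gives the distributed EKF. On a complete graph with $q^{ji}=1$ and a common initialization, every node then runs the centralized EKF.

The choice $\bar P=\bar r=\infty$ gives DUKF-Fc with three conventions fixed. The square root is the Cholesky factor with positions first. Sigma points are redrawn after prediction. Innovations are centered at the receiving node, as in [1, (41)–(43)].

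## IV. Performance Analysis

Write $e^i_k=\hat x^i_k-x_k$, and define
$$V^i_k=e^{i\top}_k(P^i_k)^{-1}e^i_k,\qquad V_k=\max_iV^i_k,\qquad \pi_k=\max_i\|P^i_k\|.$$
Define $V^i_{k,l}$ in the same way from the local estimate. Then $|e^i_k|^2\le V_k\pi_k$. The results are stated for predictions. They transfer to filtered estimates through $\hat x^i_{k|k}-x_k=F^{-1}(e^i_{k+1}+\sigma w_k)$.

Assumption 2 gives $\|F^t\|\le M(1+|t|)^{n-1}$ for all integers $t$. Updates only reduce covariances, so
$$\pi_{k+t}\le M(1+\pi_k)(1+t)^{2n},\qquad t\ge0.\tag8$$

We use two geometric conditions, the second of which implies the first.

**Assumption 3.** There is $\rho_0>0$ such that $\max_i\phi\cdot s^i_k-\min_i\phi\cdot s^i_k\ge\rho_0$ for every $k$ and every unit vector $\phi$.

**Assumption 4.** There is $\rho_0>0$ such that, for every $k$, all ranges are at least $\rho_0$ and the convex hull of the sensors contains the ball of radius $\rho_0$ about $p_k$.

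In Lemmas 1–7, Assumptions 1–2 hold and $\bar P,\bar r<\infty$. The constants do not depend on $\sigma$, $k$ or the initialization. Conditional bounds also hold at finite stopping times, by conditioning on their value.

**Lemma 1.** At a given node and time, let $\tilde p=\Pi e$, $b=\zeta-\mathcal Hx$, $b_0=r-u_0\cdot(p-s)$ and $\nu_0=\hat r-r$.

(a) We have $|u|+\Omega\le M$ and $|\hat h-\hat r|+\hat r|u-u_0|\le M\sigma$.

(b) We have $|b|\le|z-\hat\vartheta r|+M\hat\vartheta$. Under Assumption 4, the last term can be replaced by $M\hat\vartheta(\sigma+\min\{1,|\tilde p|^2\})$.

(c) If $r>0$ and $\nu_1:=(p-s)\cdot\tilde p/r\ge0$, then $\nu_1\le\nu_0\le|\tilde p|$ and $\nu_0^2-b_0^2\ge\nu_1^2$.

*Proof:* (a) Only the unscented rule needs attention. There $|\ell_j|\le M\sigma$, and $P\succeq Q$ gives $\|L_p^{-1}\|\le M/\sigma$. The claims follow from (3), because
$$0\le\delta_j\le|\ell_j|,\qquad |u\cdot\ell_j|\le|\ell_j|,\qquad \hat r|(u-u_0)\cdot\ell_j|=|m\cdot\ell_j|\,\delta_j/h_j\le|\ell_j|^2.$$

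(b) Since $m=p-s+\tilde p$, we have $u_0\cdot\tilde p=\nu_0+b_0$. Hence
$$b=(z-\hat\vartheta r)+\hat\vartheta\big[b_0+\hat r-\hat h+(u-u_0)\cdot\tilde p\big].\tag9$$
The first bound follows from (a), $0\le b_0\le2\rho$ and $|\tilde p|\le\hat r+\rho$. For the second, it remains to consider $|\tilde p|\le\rho_0/2$. In that case $|\tilde p|\le\hat r$ and
$$b_0=\tfrac r2\,|u_0-(p-s)/r|^2\le2|\tilde p|^2/\rho_0.$$

(c) The bounds on $\nu_0$ follow from convexity and the triangle inequality. Also,
$$\hat r(\nu_0-b_0)=\nu_0^2+r\nu_1\ge\nu_1(\nu_0+r)=\nu_1\hat r.$$
Thus $\nu_0-b_0\ge\nu_1$, and $b_0\ge0$ completes the proof. ∎

**Lemma 2.** There are $\mathcal F_{k+1}$-measurable variables $\xi_k\ge1$ and constants $\alpha_0>0$, $c_1\in(0,1)$ such that $\mathbb E_ke^{\alpha_0\sqrt{\xi_k}}\le M$ and
$$V_{k+1}\le\Big(1-\frac{c_1}{1+\pi_k}\Big)V_k+\xi_k.\tag{10}$$
Under Assumption 4, we also have
$$V_{k+1}\le\Big(1-\frac{c_1}{1+\pi_k}\Big)V_k+\xi_k\big(\sigma^2+\min\{1,\pi_k^2V_k^2\}\big).\tag{11}$$

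*Proof:* Update (5) is equivalent to processing the received scalar data one at a time, in any order. By completing the square, processing $(\zeta,\mathcal H,\mathcal R)$ changes $e^\top P^{-1}e$ by exactly
$$\frac{b^2}{\mathcal R}-\frac{\nu^2}{S},\qquad \nu=\zeta-\mathcal H\hat x,\qquad S=\mathcal HP\mathcal H^\top+\mathcal R.\tag{12}$$

The function $e^\top P^{-1}e=\sup_y(2y\cdot e-y^\top Py)$ is convex and subadditive in $(e,P)$. Its value after diffusion is therefore at most the corresponding average of the local values.

For prediction, split the new pair as $(Fe,\,FPF^\top+Q/2)+(-\sigma w,\,Q/2)$. Since $Q/2\succeq(c/\pi_k)FPF^\top$, the new value is at most
$$\Big(1-\frac{c_1}{1+\pi_k}\Big)e^\top P^{-1}e+2\sigma^2w^\top Q^{-1}w.$$

We call $\sum_j(b^j_k)^2/\mathcal R^j_k$ and $2\sigma^2w_k^\top Q^{-1}w_k$ the *increments*. We have $|z-\hat\vartheta r|\le\sigma(\vartheta|v|+|\tilde v|+\rho\vartheta)$. By Lemma 1(b), both claims hold with
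$$\xi_k=M\Big(1+|w_k|^2+\sum_j\big(\vartheta^j_k(1+|v^j_k|)+|\tilde v^j_k|\big)^2\Big).$$
The exponential moment follows from $2\vartheta|v|\le\vartheta^2+v^2$. ∎

The next lemma measures all the covariances by one enclosing ellipsoid. For $\epsilon\in(0,1)$, put $G=\epsilon^{-1}\sum_{j\ge0}(1+\epsilon)^{-j}F^jQF^{j\top}$ and
$$\Lambda_k=\min\Big\{\log\frac{\det(G+X)}{\det G}:\ X\succeq P^i_k\text{ for all }i\Big\}.\tag{13}$$
Then $0\le\Lambda_k\le n\log(1+M\pi_k)$. Given $k$, choose a minimizer $X$ measurably, and set
$$X_t=F^tXF^{t\top}+Q_t,\qquad Q_t=\sum_{j<t}F^jQF^{j\top}.$$
All covariances at time $k+t$ are at most $X_t$. Let $c_0=\underline c^{\,N-1}$.

**Lemma 3.** (a) We have $\Lambda_{k+1}\le\Lambda_k+2n\epsilon$.

Suppose further that all estimate packets arrive at times $k+t,\dots,k+t+N-2$, and let $T\ge t+N-1$.

(b) There is $\mu=\mu(\epsilon)$ with the following property. If some node $i$, unit vector $\psi$ and $\eta\in(0,1)$ satisfy
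$$\psi^\top X_t\psi\ge\mu,\qquad \psi^\top P^i_{k+t,l}\psi\le(1-\eta)\psi^\top X_t\psi,$$
then $\Lambda_{k+T}\le\Lambda_k+2nT\epsilon-\eta c_0/2$.

(c) If all $V^j_{k+t,l}$ are at most $K$, and one is at most $K-D$ with $D\ge0$, then $V_{k+T}$ is at most $K-c_0D$ plus the later increments.

*Proof:* By construction, $Q\preceq\epsilon G$ and $FGF^\top\preceq(1+\epsilon)G$. The latter is equivalent to $F^\top G^{-1}F\preceq(1+\epsilon)G^{-1}$. For every $X\succeq0$, it follows that
$$\det(G+Q+FXF^\top)\le(1+\epsilon)^n\det G\,\det(I+X^{1/2}F^\top G^{-1}FX^{1/2})\le(1+\epsilon)^{2n}\det(G+X).$$
This proves (a), and shows that $\log\det(G+X_t)\le\log\det(G+X)+2nt\epsilon$.

When all packets arrive, a product of $N-1$ diffusion matrices has all entries at least $c_0$. Together with the proof of Lemma 2, this gives (c).

For (b), consider the gaps between $X_t$ and the covariances. Updates enlarge them, diffusion averages them, and prediction conjugates them by $F$. With $t'=t+N-1$, every node therefore satisfies
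$$P^j_{k+t'}\preceq X':=X_{t'}-c_0F^{N-1}(X_t-P^i_{k+t,l})F^{(N-1)\top}.$$
Take $\mu\ge\|F^{1-N}(G+Q_{N-1})F^{(1-N)\top}\|$ and $\psi'=F^{(1-N)\top}\psi$. Then
$$\psi'^\top(G+X_{t'})\psi'\le2\psi^\top X_t\psi,\qquad \psi'^\top(X_{t'}-X')\psi'\ge c_0\eta\,\psi^\top X_t\psi.$$
All eigenvalues of $(G+X_{t'})^{-1}(G+X')$ are thus at most one, and one is at most $1-c_0\eta/2$. Part (a) covers the remaining steps. ∎

**Lemma 4.** Let Assumption 3 hold, and put $c_2=\underline c\rho_0/(2N)$. For every $\mathcal F_k$-measurable unit vector $\phi$,
$$\mathbb P_k\big(\max_i|\phi\cdot m^i_{k+1}|\ge c_2\big)\ge c.$$

*Proof:* Condition also on the local estimates at time $k$ and on the positions $s^i_{k+1}$. This does not change the law of the indicators $\gamma_{k+}$. Put $y_j=\phi\cdot\Pi F\hat x^j_{k,l}$, so that
$$\phi\cdot m^i_{k+1}=\sum_jC^{(i,j)}_ky_j-\phi\cdot s^i_{k+1}.$$
Suppose the event fails for every pattern in which at most one estimate packet arrives. The empty pattern gives $|y_i-\phi\cdot s^i_{k+1}|<c_2$. The pattern containing only $j\to i$ then gives $|y_j-y_i|<2c_2/\underline c$. By connectivity, the numbers $\phi\cdot s^i_{k+1}$ differ by less than $2Nc_2/\underline c=\rho_0$, a contradiction. Each of these patterns has probability at least $c$. ∎

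**Lemma 5.** Let Assumption 3 hold, and put $T=n+N$. There is a constant $B$ with the following property. Call a time $k$ *regular* if $V_k+\pi_k\le B$, and let $\tau(k)$ be the least positive multiple of $T$ for which $k+\tau(k)$ is regular. Then
$$\mathbb P_k(\tau(k)>t)\le Me^{\alpha_0\sqrt{V_k}}(1+\pi_k)^M\beta^t.\tag{14}$$

*Proof:* Choose $x^*$ with $x^*x^{*\top}\preceq X$ and $|x^*|^2=\|X\|\ge\pi_k$. By observability and invertibility, there is $t\in\{1,\dots,n\}$ such that $\phi=\Pi F^tx^*$ satisfies $|\phi|^2\ge c\pi_k$. Also, $\Pi X_t\Pi^\top\succeq\phi\phi^\top$.

Let $\mathcal A$ be the event that all of the following occur:

- Some node $i$ has $|\phi\cdot m^i_{k+t}|\ge c_2|\phi|$.
- At time $k+t$, every node has $1\le\vartheta\le2$ and $|v|,|\tilde v|\le1$.
- All estimate packets arrive at times $k+t,\dots,k+t+N-2$.

By Lemma 4, $\mathbb P_k(\mathcal A)\ge c_A>0$, with $c_A$ independent of $\epsilon$. Fix $\epsilon=c_Ac_0/(32nT)$. Enlarge $\mu$ so that it exceeds $2\bar P$ and $2\sup\hat R/(1-\Delta)^2$.

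Suppose that $\mathcal A$ occurs and that $\pi_k\ge\pi_*$, where $\pi_*\ge1$ is a large constant. There are three cases for node $i$ at time $k+t$.

1. It uses the unscented rule. For $\psi=\Pi^\top\phi/|\phi|$, we have $\psi^\top X_t\psi\ge|\phi|^2\ge\mu$ and $\psi^\top P^i_{k+t,l}\psi\le\bar P\le\mu/2$.
2. It uses the tangent rule, and $\psi=\Pi^\top u_0$ satisfies $\psi^\top X_t\psi\ge\mu$. Its own measurement gives $\psi^\top P^i_{k+t,l}\psi\le\hat R/\hat\vartheta^2\le\mu/2$.
3. It uses the tangent rule, and this $\psi$ satisfies $\psi^\top X_t\psi<\mu$. Then $\mu>(u_0\cdot\phi)^2\ge c\pi_k/\hat r^2$, so $\hat r^2\ge c\pi_k/\mu$. Process its own measurement first. In (12), $|\nu|=|z-\hat\vartheta\hat r|\ge c\hat r$ and $S\le M$. Hence $\nu^2/S\ge c\pi_k$.

In cases 1 and 2, Lemma 3(b) lowers the bound on $\Lambda_{k+T}$ by $c_0/4$. Next, put $\Xi=\sum_{j=k}^{k+T-1}\xi_j$. Lemmas 2 and 3(c) give, for some $c_3>0$,
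$$V_{k+T}\le V_k-D+\Xi,\qquad D=\frac{c_1V_k}{1+\pi_k}+c_3\pi_k1\{\text{case 3}\}.\tag{15}$$

Let $c_4=\sqrt{c_1c_3}/2$. Choose $V_*\ge4c_4^2$ so large that $\mathbb E_k\Xi\le c_Ac_4\sqrt{V_*}/4$, and put $U_k=\sqrt{V_*+V_k}$.

For large $B$ and non-regular $k$, we claim that $D\ge2c_4U_k$ both in case 3 and when $\pi_k<\pi_*$. In case 3 with $V_k\ge V_*$, the arithmetic-geometric mean inequality gives $D\ge\sqrt{2c_1c_3V_k}\ge2c_4U_k$. In case 3 with $V_k<V_*$, use $\pi_k>B-V_*$. When $\pi_k<\pi_*$, use $V_k>B-\pi_*$.

Put $\Xi'=\min\{\sqrt\Xi,\Xi/\sqrt{V_*}\}$. By (15), we always have $U_{k+T}\le U_k+\Xi'$. If $D\ge2c_4U_k$, then $U_{k+T}^2\le(U_k-c_4)^2+\Xi$, and so $U_{k+T}\le U_k-c_4+\Xi'$.

Consequently, $\Psi_k=U_k+(4c_4/c_0)\Lambda_k\ge0$ satisfies
$$\Psi_{k+T}-\Psi_k\le c_Ac_4/4+\Xi'-c_41\{\mathcal A\}$$
at non-regular times. Without the last term, this holds at all times. The right side has conditional mean at most $-c_Ac_4/2$ and a uniformly bounded exponential moment. For small $\alpha\le\alpha_0$, it follows that $\mathbb E_ke^{\alpha\Psi_{k+T}}\le\beta e^{\alpha\Psi_k}$ at non-regular times. Iteration gives $\mathbb P_k(\tau(k)>jT)\le M\beta^je^{\alpha\Psi_k}$, which implies (14). ∎

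**Lemma 6.** Let Assumption 4 hold. There are constants $T_1$, $M$ and $\beta<1$ with the following property. For every integer $J\ge1$ there are $\sigma_J,c_J>0$ such that, if $\sigma\le\sigma_J$ and $k$ is regular, then
$$\mathbb P_k\big(V_{k+JT_1}\le M\beta^J\big)\ge c_J.$$

*Proof:* We prescribe a channel pattern made of $J$ cycles. Throughout, require $\vartheta,|v|,|\tilde v|\le1$ and $|w|\le\log(2M_w)$. By (8) and (10), all errors, covariances and minimizers in (13) are then bounded in terms of $J$.

Call a sensor *quiet* if $\vartheta\le\vartheta_0$. Below, $o(1)$ tends to zero as $\vartheta_0+\sigma\to0$, uniformly for fixed $J$. Quiet sensors and process noise change the errors by $o(1)$, and their increments are $o(1)$.

Consider a cycle, and write $k$ for its starting time. If $V_k\le2^{-J}$, keep every sensor quiet until the end, which suffices. Assume therefore that $V_k>2^{-J}$. Fix a small $\eta>0$ depending only on $\rho_0/\rho$.

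*Alignment.* Let the leader be a node whose error $e_*$ has the largest norm. Since $P^j_k\succeq Q$, we have $|e_*|^2\ge cV_k$. Keep all sensors quiet. Let the estimate packets addressed to the leader fail, and all others arrive. Every $N-1$ steps, each node gives weight at least $c_0$ to the leader. Thus
$$|e^j_{k+t}-F^te_*|\le2\|F^t\|(1-c_0)^{\lfloor t/(N-1)\rfloor}|e_*|+o(1).$$
For each $t_1\ge1$, observability gives $t\in[t_1,t_1+n)$ with $|\Pi F^te_*|\ge ct_1^{-n}|e_*|$. Fix a large constant $t_1$, choose such a $t$, and put $\phi=\Pi F^te_*$. For small $\vartheta_0+\sigma$,
$$|\Pi e^j_{k+t}-\phi|\le\eta|\phi|\quad\text{for all }j,\qquad |\phi|^2\ge cV_k.\tag{16}$$
The cycle length is $T_1=t_1+n+N$.

*One weak measurement.* At time $k+t$, Assumption 4 provides a sensor $i$ with $(p-s^i)\cdot\phi\ge\rho_0|\phi|$. Lemma 1(c) applies to it, with $\nu_1\ge(\rho_0/\rho-\eta)|\phi|$. In particular $\hat r\ge\rho_0$, so $u=u_0+o(1)$.

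Put $\psi=\Pi^\top u/|u|$. Keep the other sensors quiet, and require
$$\tfrac12c_5\le(\vartheta^i)^2(1+\psi^\top X_t\psi)\le c_5.$$
For a small constant $c_5$, the weight $\omega=(\hat\vartheta^i)^2/\mathcal R^i$ then satisfies
$$c\le\omega|u|^2(1+\psi^\top X_t\psi)\le\eta,$$
with $c$ independent of $\epsilon$.

By (9), $b^i=\hat\vartheta^i(b_0+o(1))$. At each node $j$ that has this measurement, including $i$, process it first. Its innovation is
$$\nu=-\hat\vartheta^i\big(\nu_0+u_0\cdot\Pi(e^j-e^i)+o(1)\big),$$
and $S\le(1+\eta)\mathcal R^i$. By (12), (16) and Lemma 1(c), the change in $V^j$ is at most
$$\omega\Big[b_0^2-\frac{(\nu_0-2\eta|\phi|)^2}{1+\eta}\Big]+o(1)\le-\frac{\omega\rho_0^2}{2\rho^2}|\phi|^2+o(1).$$

*Spreading.* Let all estimate packets arrive from time $k+t$ to the end of the cycle, and keep all sensors quiet after time $k+t$. Lemma 3(c) gives
$$V_{k+T_1}\le\Big(1-\frac{c}{1+\psi^\top X_t\psi}\Big)V_k+o(1).\tag{17}$$
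The same measurement gives
$$\psi^\top P^i_{k+t,l}\psi\le\frac{\psi^\top X_t\psi}{1+\omega|u|^2\psi^\top X_t\psi}.$$
If $\psi^\top X_t\psi\ge1$, this is at most $(1-\eta')\psi^\top X_t\psi$, with $\eta'>0$ independent of $\epsilon$.

For this lemma, use (13) with $\epsilon=\eta'c_0/(16nT_1)$ and a corresponding $\mu\ge1$. Each cycle raises $\Lambda$ by at most $\eta'c_0/8$. If $\psi^\top X_t\psi\ge\mu$, Lemma 3(b) subtracts $\eta'c_0/2$ from this bound. Since $\Lambda\ge0$ and its initial value is bounded, at most $J/4+M$ cycles are of this kind. In each other cycle, (17) contracts $V$ by a fixed factor.

The final value is therefore at most $M\beta^J+o(1)$, where we take $\beta\ge1/2$. Choose $\vartheta_0$ and $\sigma_J$ so that the last term is at most $\beta^J$. Each requirement is determined by the past and has conditional probability bounded below in terms of $J$. ∎

**Lemma 7.** Let Assumption 4 hold, and suppose $V_k\le B$. There is a random $Z\ge1$ such that $\pi_{k+t}\le Z$ for $0\le t<\tau(k)$, and
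$$V_{k+t}\le\Big(1-\frac{c_1}{1+\pi_k}\Big)V_k+Z(V_k^2+\sigma^2),\qquad 1\le t\le\tau(k).\tag{18}$$
Each conditional moment of $Z$ is bounded by a polynomial in $\pi_k$.

*Proof:* Put $Z_0=\sum_{t<\tau(k)}\xi_{k+t}(1+\pi_{k+t}^2)$. Its moments have the required bounds by (8), (14), and the Minkowski and Cauchy–Schwarz inequalities. By (11),
$$V_{k+t}\le\Big(1-\frac{c_1}{1+\pi_k}\Big)V_k+Z_0\sigma^2+Z_0\min\big\{1,\max_{t'<t}V_{k+t'}^2\big\}.$$
Let $V'=V_k+Z_0\sigma^2$. If $4Z_0V'\le1$, induction gives $V_{k+t}\le2V'$. Otherwise $1<16Z_0^2V'^2$. In both cases, the minimum is at most $16Z_0^2V'^2\le32Z_0^4(V_k^2+\sigma^2)$. Take $Z=33Z_0^5$. ∎

**Theorem 1.** Let Assumptions 1–3 hold, with $\bar P,\bar r<\infty$. For every $a\ge1$, every $\sigma\in[0,1]$ and every initialization, Algorithm 1 satisfies
$$\mathbb E\big\{|e^i_k|^a+\|P^i_k\|^a\big\}\le M+M_0\beta^k,\qquad i\in\mathcal V,\ k\ge0.\tag{19}$$
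The constants $M$ and $\beta<1$ do not depend on $\sigma$ or the initialization.

*Proof:* Suppose $j$ is the last regular multiple of $T$ not exceeding $k$. Then $\tau(j)>k-j$, and (8) and (10) give
$$V_k+\pi_k\le M(1+k-j)^{2n}+\sum_{t=j}^{k-1}\xi_t.$$
By (14) and Cauchy–Schwarz, this event contributes at most $M(1+k-j)^M\beta^{(k-j)/2}$ to $\mathbb E(V_k+\pi_k)^a$. The sum over $j$ is bounded. If there is no such $j$, then $\tau(0)>k$, and the same argument gives a contribution $M_0\beta^k$. Finally, $|e^i_k|\le V_k+\pi_k$. ∎

**Theorem 2.** Let Assumptions 1, 2 and 4 hold, with $\bar P,\bar r<\infty$. For every $\sigma\in[0,1]$ and every initialization, Algorithm 1 satisfies
$$\mathbb E|e^i_k|^2\le M\sigma^2+M_0\beta^k,\qquad i\in\mathcal V,\ k\ge0.\tag{20}$$
The constants $M$ and $\beta<1$ do not depend on $\sigma$ or the initialization. For $\sigma=0$, every error tends to zero exponentially, almost surely.

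*Proof:* By Theorem 1, it suffices to treat $\sigma\le\sigma_0$ for some constant $\sigma_0>0$.

By Lemma 7, there is $\bar V\in(0,1]$ such that, at a regular time with $V_k\le\bar V$,
$$\mathbb E_kV_{k+\tau(k)}\le(1-c)V_k+M\sigma^2.$$

At a regular time with $V_k>\bar V$, put $k'=k+JT_1$. By (8), $\pi_{k'}\le MJ^{2n}$. On the event of Lemma 6, Lemma 7 gives
$$\mathbb E_{k'}V_{k'+\tau(k')}\le MJ^M(\beta^J+\sigma^2)\le\bar V/2,$$
provided that $J$ is first chosen large and $\sigma_0\le\sigma_J$ is then chosen small.

Define regular times $k_0=\tau(0)<k_1<\cdots$ as follows. Given $k=k_j$, let $k_{j+1}=k+\tau(k)$ in the first case and $k_{j+1}=k'+\tau(k')$ in the second. For $f_j=\min\{V_{k_j},\bar V\}$, both cases give
$$\mathbb E_{k_j}f_{j+1}\le(1-2c_6)f_j+M\sigma^2$$
with a constant $c_6>0$.

By (10) and (14), the durations $k_{j+1}-k_j$ have uniform conditional exponential tails. There are also variables $Z_j$, with uniformly bounded conditional moments, such that
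$$f_{j+1}+\max_{k_j\le k<k_{j+1}}V_k\pi_k\le Z_j(f_j+\sigma^2).$$
In the first case this follows from Lemma 7. In the second it follows from (8) and (10), since $f_j=\bar V$. For small $\alpha>0$, Cauchy–Schwarz therefore gives
$$\mathbb E_{k_j}\big\{f_{j+1}e^{\alpha(k_{j+1}-k_j)}\big\}\le(1-c_6)f_j+M\sigma^2.\tag{21}$$

Fix $k$, and put $\bar f_j=\mathbb E\{f_je^{\alpha k_j}1\{k_j\le k\}\}$. The $k_j$ are distinct integers, so $\sum_je^{\alpha k_j}1\{k_j\le k\}\le Me^{\alpha k}$. Multiply (21) by $e^{\alpha k_j}1\{k_j\le k\}$, take expectations and sum. Since $\bar f_0\le\mathbb Ee^{\alpha k_0}\le M_0$, we obtain
$$\sum_j\bar f_j\le M_0+M\sigma^2e^{\alpha k}.$$
On $\{k_j\le k\}$, Cauchy–Schwarz also gives
$$\mathbb E_{k_j}\big\{V_k\pi_k1\{k<k_{j+1}\}\big\}\le Me^{-\alpha(k-k_j)}(f_j+\sigma^2).$$
Summing over $j$ bounds $\mathbb E\{V_k\pi_k1\{k\ge k_0\}\}$ by $M_0e^{-\alpha k}+M\sigma^2$. The event $k<k_0$ contributes $M_0\beta^k$, as in Theorem 1. This proves (20). The last claim follows from the Borel–Cantelli lemma. ∎

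The order $\sigma^2$ is optimal. If $w_k\sim\mathcal N(0,Q)$ is independent of $\mathcal F_k$, every one-step prediction has mean square error at least $\sigma^2\operatorname{tr}Q$.

We now remove the threshold. The constant-velocity model has $n=2d$ and, for some $q_0>0$,
$$F=\begin{bmatrix}1&1\\0&1\end{bmatrix}\otimes I_d,\qquad Q=\Sigma_1,\qquad \Sigma_t=q_0\begin{bmatrix}t^3/3&t^2/2\\t^2/2&t\end{bmatrix}\otimes I_d.\tag{22}$$
Thus $\Sigma_t$ is the covariance accumulated in $t$ steps without measurements. Let $A_k$ have entries $A_k^{(i,j)}=\gamma^{ji}_k$, and put
$$g=\frac1{\lambda-d},\qquad \Phi_k=C_k(I-gA_k).$$
We impose the following condition, which Section V-A verifies in three cases:
$$\text{the spectral radius of }\mathbb E\{\Phi_k\otimes\Phi_k\}\text{ is less than one.}\tag{23}$$

**Theorem 3.** Let Assumptions 1–2, (22) and (23) hold, with $\bar P=\infty$, any $\bar r\le\infty$, and $\sigma>0$. Suppose that either

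- **(G)** $w_k\sim\mathcal N(0,Q)$ is independent of $\mathcal F_k$; or
- **(F)** the sensors are fixed and $|x_k|$ is bounded by a constant.

Then the following hold for every initialization.

(i) Almost surely, $\max_i(|e^i_k|+\|P^i_k\|)\to\infty$. With positive probability, $\Sigma_k^{-1/2}P^i_k\Sigma_k^{-1/2}\to I$ for all $i$.

(ii) In case (G), $\liminf_kk^{-1}\mathbb E|e^i_k|^2>0$ for all $i$.

(iii) In case (F), let $\mathbf s$ have rows $s^i$, and define $\bar p_0=\mathbf s$ and $\bar p_{k+1}=\Phi_k\bar p_k+gC_kA_k\mathbf s$. On an event of positive probability, $\Pi\hat x^i_k-\bar p^i_k\to0$ in probability. The process $\bar p_k$ depends neither on the target nor on the measurements.

*Proof:* Constants may now depend on $\sigma$. In case (G), let $x^\circ_k=x_k$ and $w^\circ_k=w_k$. In case (F), let $x^\circ_k=(s^1,0)$ and $w^\circ_k=0$. In both cases $x^\circ_{k+1}=Fx^\circ_k+\sigma w^\circ_k$, and the offsets $D^i_k=s^i_k-\Pi x^\circ_k$ are bounded by $2\rho$.

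We have $\Sigma_t=q_0\int_0^t(y,1)^\top(y,1)\,dy\otimes I_d$, and $q_0(y,1)^\top(y,1)\otimes I_d\preceq(4/t)\Sigma_t$ for $0\le y\le t$. Hence, for $t'\le t$,
$$F\Sigma_tF^\top+Q=\Sigma_{t+1},\qquad F^{t-t'}\Sigma_{t'}F^{(t-t')\top}=\Sigma_t-\Sigma_{t-t'}\preceq\frac{4t'}t\Sigma_t.\tag{24}$$

*Step 1: A deep fade.* Suppose that at some time $|\hat x^i-x^\circ|+\|P^i\|\le K$ for all $i$. Count time $t$ from that moment. Let $E^i_t$ be the position part of $\hat x^i_t-x^\circ_t$. Let $Y^i_t$ be its velocity part minus $\frac3{2t}E^i_t$.

Without updates or process noise, after $t_0$ steps we would have
$$P^i_{t_0}=\Sigma_{t_0}+F^{t_0}\tilde P^iF^{t_0\top},\qquad \hat x^i_{t_0}-x^\circ_{t_0}=F^{t_0}\tilde e^i,$$
with $\|\tilde P^i\|,|\tilde e^i|\le K$. The actual state is uniformly close to this one if $|v|,|\tilde v|\le1$ and all $\vartheta$ and $|w^\circ|$ are small enough during these steps. By (24), there is $K'$, independent of $t_0$, such that
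$$\pm(P^i_{t_0}-\Sigma_{t_0})\preceq\frac{K'}{t_0}\Sigma_{t_0},\qquad |E^i_{t_0}|\le K't_0,\qquad |Y^i_{t_0}|\le K'\tag{25}$$
holds with conditional probability at least $c(K,t_0)>0$. We take $t_0$ large in terms of $K$, and condition on a history satisfying (25).

*Step 2: The update at large covariance.* Let $\tau_*$ be the first $t\ge t_0$ at which one of the following fails:
$$\pm(P^i_t-\Sigma_t)\preceq t^{-1/5}\Sigma_t\ \text{ for all }i,\qquad \bar m_t:=1+\max_i|E^i_t|\le t^{5/4}.\tag{26}$$
Let $t<\tau_*$ and $\ell^2=\lambda\sigma^2q_0t^3/3$. Write $\approx$ for equality up to a factor $1+O(t^{-1/5})$.

At every node, the singular values of $L_p$ are $\approx\ell$, and $\hat r/\ell=O(t^{-1/4})$. Hence $h_j\approx\ell$ and $\delta_j\approx\ell$, and (3) yields
$$\hat h\approx\frac d\lambda\ell,\qquad \sigma^2\Omega\approx\frac d\lambda\Big(1-\frac d\lambda\Big)\ell^2,\qquad u=\ell^{-1}\big(m+O(t^{-1/5}|m|)\big).$$
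In particular, $\mathcal H^jP^i_t\mathcal H^{j\top}/\mathcal R^j\le M\bar m_t^2t^{-3}$. By (5),
$$0\preceq P^i_t-P^i_{t,l}\preceq M\bar m_t^2t^{-3}\Sigma_t.\tag{27}$$
The position and velocity blocks of $P^i_{t,l}\Pi^\top$ are therefore $\frac{q_0t^3}3(I+O(t^{-1/5}))$ and $\frac{q_0t^2}2(I+O(t^{-1/5}))$.

Sensor $j$ contributes to (5) the vector $P^i_{t,l}\Pi^\top u$ multiplied by
$$\frac{\hat\vartheta(\zeta-\mathcal H\hat x^i)}{\mathcal R}=-\frac{\hat h}\Omega\Big(1-\frac{\hat R}{\mathcal R}\Big)\Big(1-\frac{u\cdot(E^j-E^i)}{\hat h}\Big)+\frac{\hat\vartheta z}{\mathcal R}.$$
By (26), $u\cdot(E^j-E^i)/\hat h=O(t^{-1/2})$. Moreover,
$$\frac{\hat R}{\mathcal R}\le M\min\{1,t^{-1/2}\vartheta^{-2}\},\qquad \frac{\hat\vartheta}{\mathcal R}\le\frac M\ell\min\{1,t^{-3/2}\vartheta^{-1}\}.$$
The multiplier thus equals $-(\hat h/\Omega)(1+O(\chi_t))$, where
$$\chi_t=t^{-1/5}+\sum_j(1+|z^j_t|)\min\{1,t^{-1/4}/\vartheta^j_t\}.$$
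Since $\vartheta^2$ is exponentially distributed, $\mathbb E_t\chi_t^2\le Mt^{-2/5}$.

Multiplying these expressions, sensor $j$ moves the position estimate by $-gm^j+O(\bar m_t\chi_t)$. It moves the velocity estimate by $-\frac{3g}{2t}m^j+O(\bar m_t\chi_t/t)$. The leading terms cancel in $Y^i_t$.

Noise-free prediction maps $(E,Y)$ to
$$\Big(\big(1+\tfrac3{2t}\big)E+Y,\ \ \varphi_tY-\tfrac3{4t(t+1)}E\Big),\qquad \varphi_t=1-\tfrac3{2(t+1)}.$$
Stack the node vectors as rows, and use $m^j=E^j-D^j$. Write $w^\circ_t=(w'_t,w''_t)$ and $\tilde w_t=w''_t-\frac3{2(t+1)}w'_t$. We obtain
$$\begin{aligned}E_{t+1}&=\Phi_tE_t+gC_tA_tD_t+C_tY_t-\sigma\mathbf 1w_t'^\top+O(\bar m_t\chi_t),\\ Y_{t+1}&=\varphi_tC_tY_t-\sigma\mathbf 1\tilde w_t^\top+O(\bar m_t\chi_t/t).\end{aligned}\tag{28}$$

*Step 3: Persistence of (26).* Define $\bar Y_{t_0}=0$ and $\bar Y_{t+1}=\varphi_t\bar Y_t-\sigma\tilde w_t$. In case (F), $\bar Y_t=0$. In case (G), it is centered Gaussian with covariance asymptotic to $(\sigma^2q_0t/4)I$, because $\prod_{j=t'}^{t-1}\varphi_j=(t'/t)^{3/2}(1+O(1/t'))$.

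By (23), the equation $W=I+\mathbb E\{\Phi^\top W\Phi\}$ has a positive definite solution. Multiplication by $\Phi_t$ is thus a strict mean square contraction for the norm $\|E\|_W^2=\operatorname{tr}(E^\top WE)$.

Let $\mathsf a_t$ and $\mathsf y_t$ be the $L^2$ norms of
$$\|E_t\|_W\,1\{\tau_*\ge t\}\qquad\text{and}\qquad\max_i|Y^i_t-\bar Y_t|\,1\{\tau_*\ge t\}.$$
The event $\{\tau_*\ge t+1\}$ is determined at time $t$. For large $t_0$, (28) and Minkowski's inequality give
$$\mathsf a_{t+1}\le\beta\mathsf a_t+M(1+\mathsf y_t+\|\bar Y_t\|_{L^2}),\qquad \mathsf y_{t+1}\le\varphi_t\mathsf y_t+Mt^{-6/5}(1+\mathsf a_t).\tag{29}$$
By induction,
$$\mathsf y_t\le t^{2/5},\qquad \mathsf a_t\le M\big(\sqrt t+K't_0\beta^{t-t_0}\big).\tag{30}$$
Indeed, the first bound up to time $t$ gives the second up to time $t+1$. The second gives $\mathsf y_{t+1}\le K'+Mt^{3/10}+MK't_0^{-1/5}$, which is at most $(t+1)^{2/5}$ for large $t_0$.

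By Markov's inequality, the second condition in (26) fails at a finite $\tau_*$ with probability at most
$$M\sum_{t\ge t_0}(1+\mathsf a_t^2)t^{-5/2}=O(t_0^{-1/2}).$$
For $t\le\tau_*$, (24), (25) and (27) give
$$\pm(P^i_t-\Sigma_t)\preceq\frac4t\Big(K'+M\sum_{j=t_0}^{t-1}\bar m_j^2j^{-2}\Big)\Sigma_t.$$
Failure of the first condition therefore requires $\sum_{t_0\le j<\tau_*}\bar m_j^2j^{-14/5}\ge c$. By (30), this sum has mean $O(t_0^{-4/5})$. Thus $\mathbb P(\tau_*=\infty)\ge1/2$ for large $t_0$.

*Step 4: Conclusions.* Let $\mathcal T$ be the event that $\Sigma_k^{-1/2}P^i_k\Sigma_k^{-1/2}\to I$ for all $i$. A fixed shift of the index of $\Sigma$ does not change it, so it contains $\{\tau_*=\infty\}$. We have shown that $\mathbb P_k(\mathcal T)\ge c(K)>0$ whenever $\max_i(|\hat x^i_k-x^\circ_k|+\|P^i_k\|)\le K$.

By Lévy's zero-one law, $\mathbb P_k(\mathcal T)\to0$ almost surely outside $\mathcal T$. The maximum therefore tends to infinity almost surely outside $\mathcal T$, as it does on $\mathcal T$. Since $x_k-x^\circ_k$ is bounded, (i) follows.

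In case (G), (30) shows that on $\{\tau_*=\infty\}$ the velocity error differs from $\bar Y_t$ by $O(t^{2/5})$ in $L^2$. For small $c$ and large $t$, we have $|\bar Y_t|^2\ge ct$ with probability at least $3/4$. Hence $\mathbb E\{|\bar Y_t|^21\{\tau_*=\infty\}\}\ge ct/4$. Step 1, applied at time zero, now gives (ii).

In case (F), (29) gives $\mathsf a_t\le M(\mathsf a_{t_0}+1+\max_{j\le t}\mathsf y_j)$. Since $\sum_tt^{-6/5}<\infty$, Gronwall's inequality shows that $\mathsf y_t$ and $\mathsf a_t$ are bounded. Since $\prod_t\varphi_t=0$, it follows that $\mathsf y_t\to0$. Subtract the recursion for $\bar p$ from (28). Restricted to $\{\tau_*\ge t\}$, the difference obeys a strict $L^2$ contraction with forcing $O(\mathsf y_t+t^{-1/5})$. This proves (iii). ∎

## V. Examples

The following examples are exact and use no simulation.

### A. The Spectral Condition

Condition (23) holds in each of the following cases.

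*Only estimates are exchanged.* If $q^{ji}=0$ on all links, then $\Phi_k=(1-g)C_k$. Products of these matrices decay geometrically when $\lambda>d+1/2$. This includes every $\kappa\ge0$.

*The scaling parameter is large.* On any strongly connected graph, $\mathbb E\{C_k\otimes C_k\}$ is a primitive stochastic matrix, so its leading eigenvalue is simple. Since $A_k\mathbf 1\ge\mathbf 1$ entrywise, the derivative of the leading eigenvalue of $\mathbb E\{\Phi_k\otimes\Phi_k\}$ at $g=0$ is at most $-2$. Hence (23) holds for all large $\kappa$.

*The network is small and complete.* With $c_{ij}=1/N$ and no losses, $\Phi_k=(1-gN)\mathbf 1\mathbf 1^\top/N$. By continuity, (23) holds when $N<2(\lambda-d)$ and all arrival probabilities are close to one. For $d=3$ and $\kappa=0$, this allows $N\le5$.

### B. The Effect of the Threshold

Take a constant-velocity target with Gaussian process noise in three dimensions. Let four sensors accompany it at the vertices of a regular tetrahedron centered on it. Let them exchange only estimates, with $\kappa\ge0$, $\bar r<\infty$ and $\sigma>0$.

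For every finite $\bar P$, Theorem 2 gives a limiting mean square error of order $\sigma^2$. For $\bar P=\infty$, Theorem 3 gives at least linear growth. Thus the mean square boundedness derived in [1] for a linearized model does not extend in general to the range-only recursion of Section III.

### C. The Role of Fading and Geometry

*Theorem 2 can fail without fading.* Take $n=d=1$, $F=1$, $\sigma=0$, a target at $0$, and sensors at $-1,1,1$. Use the centralized EKF with equal $R_0$ and with $R_1=0$. At an estimate above $1$, the three linearized measurements place the target at $0,2,2$. If $\vartheta\equiv1$, each update is a convex combination of the estimate and $4/3$, so the estimate stays above $1$ forever. Under Rayleigh fading it tends to $0$ almost surely.

*Assumption 3 does not suffice for Theorem 2.* In the same scalar model, put sensors at $0$ and $1$ and the target at $10$. At a negative estimate, the linearized measurements place the target at $-10$ and $-8$. Estimates that start at $-9$ stay in $[-10,-8]$ for every pattern of fades and losses.

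*Theorem 1 needs a geometric condition.* Under (22), let fixed sensors lie in a hyperplane. Start the EKF in that hyperplane, with zero normal velocity and $P^i_0=Q$. Every gradient remains parallel to the hyperplane, so the normal position variance grows like $k^3$.

## VI. Conclusion

Under Assumptions 1, 2 and 4, the distributed range-only EKF with capped noise compensation converges from every initial estimate to an error of the optimal order. Fading supplies the randomness that removes false tracks. The same holds for the unscented filter with any finite covariance threshold. Without a threshold, and under the conditions of Theorem 3, a long fade can spread the sigma points so widely that the covariance never recovers.

The convergence rate obtained here rests on rare channel patterns and may be very slow. We have not proved convergence for perfectly reliable estimate exchange on general graphs, or for uncapped noise compensation. The behavior of the filter without a threshold also remains open when (23) fails, and for turning targets.
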